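# How Short Can Prototypes Be? The Exact Worst-Case Misalignment of FedProto with Rigid-Motion-Invariant Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

FedProto lets clients with different models and label sets cooperate by averaging class prototypes in $\mathbb R^d$, at a communication cost proportional to $d$. Its convergence theory gives small gradients but does not say whether the clients come to agree on the prototypes. We settle the worst case of this question for squared-distance regularization, full-gradient local steps, at most $n\le d$ classes per client, and losses invariant under rigid motions of the embedding space. At a stable state where the clients' prototype configurations are geometrically consistent, the misalignment is at most $n/(2d)$ times their spread. Our main result is that this constant is exact for all $2\le n\le d$. It is approached even when all clients have the same encoder architecture and the same inputs for each class, and a perfectly aligned global minimizer exists in $\mathbb R^d$. For $d\ge 2n-1$, every fraction below $n/(8d)$ is already exceeded with $2n(d+1)$ classes, at a stable state whose global prototypes coincide in groups of $2n$.

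## Introduction

Federated learning (FL) across different architectures needs a message that every client can interpret. FedProto (Tan et al. 2022) uses class prototypes, the mean embeddings of the classes. The server averages them class by class, and each client is penalized for its distance from the averages. A client with $n$ classes uploads $nd$ numbers per round, where $d$ is the prototype dimension.

Tan et al. bound the average squared gradient of the local objectives. The dimension $d$ does not appear in their bound, which suggests two improvements. One could shorten the prototypes to save communication. One could also try to strengthen stationarity to agreement on the prototypes, at least when agreement is possible.

However, these two aims conflict. A client with private decision layers can rotate and translate its embedding without changing its predictions. Its prototypes therefore behave like a movable piece of a puzzle, attached to other pieces through shared classes. Pieces that could fit perfectly may still jam, and extra dimensions give them room to move past each other.

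In this paper, we compute how badly they can jam. We work with the squared distance and full gradients, and we assume the invariance just described. Our contributions are as follows.

- For all $2\le n\le d$, we construct stable states whose relative misalignment approaches $n/(2d)$, although a global minimizer has none. The examples use orthogonal encoders with any regularization weight, or ordinary linear encoders with a small one.
- We prove the matching upper bound at geometrically consistent stable states. It does not depend on the backbones or on the total numbers of clients and classes.
- For $d\ge2n-1$, we come within a factor of four of the exact constant using $2n(d+1)$ classes. In this example, the nearest-prototype rule over the full label set has a $2n$-way tie on every input.

## Related Work

### Prototype-Based Federated Learning

Later prototype methods also come with stationarity guarantees (Dai et al. 2023; Wang et al. 2026). Park et al. (2026) analyze centroid alignment as alternating descent on a joint objective, a viewpoint we share. Wu et al. (2026) split the alignment loss into a shape term and a basis-matching term, and argue that the latter is harmful. We determine the worst-case size of a federation-wide counterpart of that term at stable states.

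### Landscapes of Alignment Problems

Fitting rigid configurations together is generalized Procrustes analysis (Gower 1975). Its reduction to a quadratic form in the rotations appears in Chaudhury, Khoo, and Singer (2015).

Our upper bound uses the Gaussian test directions of Mei et al. (2017), whose Theorem 7 gives the constant $n/(2d-n)$ here. For positive semidefinite costs on spheres, arXiv:2612.34824 proves the sharp ratio $(d-1)/d$, which covers the case $n=2$ of our upper bound. The preprint arXiv:2612.40367 shows that the order $1/d$ is sharp for a broader class of semidefinite programs. Such sharpness results do not give lower bounds for FedProto, where the cost must come from class-wise averaging among clients with at most $n$ classes. We further require perfectly consistent data.

For consistent data, several related problems are known to be benign. Noiseless synchronization of $O(r)$ on a connected graph has no spurious local minimum in dimension $r+2$ or more (McRae and Boumal 2024). For the squared stress with all distances observed, Criscitiello et al. (2025) conjectured that one extra dimension suffices, and Yan and Zhao (2026) proved it. We show that with partially overlapping label sets, consistency does not improve the worst-case constant at all. To our knowledge, this is the first exact lower bound of this kind. The construction borrows the idea of balancing struts against cables from tensegrity theory (Connelly and Whiteley 1996).

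## Problem Setting

### Prototype Aggregation

Client $i$ has a label set $A_i$, parameters $\omega_i$, a supervised loss $S_i(\omega_i)$, and local prototypes $C_i^{(j)}(\omega_i)\in\mathbb R^d$ for $j\in A_i$. Given global prototypes $c=(c_j)$, its objective is
$$\mathcal L_i(\omega_i;c)=S_i(\omega_i)+\lambda\sum_{j\in A_i}\|C_i^{(j)}-c_j\|^2,\qquad\lambda>0 .$$
In one round, the server sets $c_j$ to the mean $\bar C^{(j)}$ of the local prototypes of class $j$. Each client then takes $E$ gradient steps of size $\eta$ on $\mathcal L_i$. This is FedProto with equally many samples per class. As in the appendix of Tan et al., the distance is squared and the aggregation weights sum to one.

### Measuring Agreement

**Misalignment and spread.** With $m_i$ the mean of client $i$'s prototypes, let
$$R=\sum_i\sum_{j\in A_i}\|C_i^{(j)}-\bar C^{(j)}\|^2,\qquad V=\sum_i\sum_{j\in A_i}\|C_i^{(j)}-m_i\|^2 .$$
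The ratio $R/V$ compares the disagreement between clients with the separation between classes.

**Consistency.** Let $R_\infty$ be the infimum of $R$ when each client's prototypes are replaced by a congruent copy, all in a common Euclidean space of any dimension. A state is *consistent* if $R_\infty=0$.

## Methodology

### Optimization Objective

Define
$$\Psi(\omega)=\min_c\sum_i\mathcal L_i(\omega_i;c)=\sum_iS_i(\omega_i)+\lambda R(\omega).$$
The blocks of $\nabla\Psi$ are the local gradients at the start of a round. A *stable state* is a stationary point of $\Psi$ that is Lyapunov stable under the rounds, for some $E$ and all sufficiently small $\eta$.

### Client Models for the Lower Bounds

Our examples have one distinct input per class on each client. A client computes logits $Wf(x)+\beta$ for its own classes, and its loss is the mean cross-entropy plus $\frac12\|W\|^2$. There are two choices of encoder.

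**Orthogonal encoders.** Here $f(x)=Qx+b$, where the rotation $Q$ is the Cayley transform of a skew-symmetric parameter. The input of class $j$ is the same vector $\mu_j\in\mathbb R^d$ on every client, so only the label sets differ.

**Linear encoders.** Here $f(x)=\Phi x+b$ with $\Phi$ unconstrained, and $\frac12\|\Phi\|^2$ is added to the loss. The inputs may depend on the client.

### Alignment Analysis

**Assumption 1** (Smoothness). All $S_i$ and $C_i^{(j)}$ are twice continuously differentiable.

**Assumption 2** (Rigid-motion invariance). For each $\omega_i$ there is a $C^2$ map $g\mapsto g\cdot\omega_i$, defined for rigid motions $g$ of $\mathbb R^d$ near the identity, such that $\mathrm{id}\cdot\omega_i=\omega_i$ and
$$S_i(g\cdot\omega_i)=S_i(\omega_i),\qquad C_i^{(j)}(g\cdot\omega_i)=g\,C_i^{(j)}(\omega_i).$$

**Assumption 3** (Small label sets). Every $|A_i|\le n$, where $2\le n\le d$.

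Assumption 2 holds for any backbone if the representation layers end with an affine map and the decision layers begin with one. Weight decay on their weight matrices is allowed. Both encoders above are analytic and satisfy Assumption 2.

**Theorem 1** (Upper bound). *Under Assumptions 1 to 3, every second-order stationary point of $\Psi$, and hence every stable state, satisfies*
$$R\le R_\infty+\frac n{2d}\,(V-R_\infty).$$

The term $R_\infty$ measures disagreement about the geometry of the classes. The second term bounds the additional cost of fitting the pieces together by local descent in $\mathbb R^d$. Our main theorem shows that this cost cannot be reduced.

**Theorem 2** (Matching lower bound). *Let $2\le n\le d$ and $0<\alpha<n/(2d)$.*

*(a) There is a federation with orthogonal encoders, distinct inputs $\mu_j$, and at most $n$ classes per client, with the following property. For every $\lambda>0$, $\Psi$ has a global minimizer with $R=0$ and a consistent local minimizer with $R>\alpha V>0$.*

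*(b) There is a federation with linear encoders and at most $n$ classes per client, with the following property. For all sufficiently small $\lambda>0$, $\Psi$ has a global minimizer with $R=0$ and a local minimizer with $R>\alpha V>0$.*

*In both cases, for every $E$ and all sufficiently small $\eta$, FedProto started in a neighborhood of the local minimizer converges and has $R>\alpha V$ in every round.*

The main classes in the construction have two attributes $(x,a)$. *Coarse* clients separate classes that differ in both attributes, so either attribute serves them equally well. *Fine* clients separate two nearly identical classes with the same $a$. The aligned solution arranges the prototypes by $a$, while the jammed state arranges them by $x$. In the jammed state the fine clients pull like cables and compress the coarse clients. We show that the structure can bear any relative compression below $n/(2d)$.

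**Corollary 1** (Exact worst case). *Over all federations satisfying Assumptions 1 to 3, the supremum of $R/V$ at consistent stable states with $V>0$ equals $n/(2d)$.*

The examples of Theorem 2 have very many classes. The same order of misalignment occurs with few.

**Theorem 3** (Few classes). *Let $2\le n<M\le d+1$ and*
$$0<\alpha<\Big(1-\frac nM\Big)\frac n{4d}.$$
*The conclusions of Theorem 2(a) hold with $M(d+1)$ classes whose inputs lie in a subspace of dimension $M-1$. At the local minimizer, the global prototypes take only $d+1$ values, each shared by $M$ classes.*

Taking $M=2n$ allows every $\alpha<n/(8d)$. Taking $n=2$ and $M=3$ gives binary clients whose data lie in a plane and which still jam in $\mathbb R^d$. All proofs are in the Appendix.

## Discussion

### Model Inference

Tan et al. classify an input by its nearest prototype. At the aligned minimizer in Theorem 3, this rule is correct on every sample, even over the full label set. At the jammed state every client still minimizes its supervised loss, but the rule has an $M$-way tie over the full label set. Gradients vanish at both states, so a gradient bound cannot distinguish them.

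### Communication Efficiency

Under our assumptions, $R\le\varepsilon V$ is guaranteed at all consistent stable states if and only if $d\ge n/(2\varepsilon)$. A client with $n$ classes then uploads at least $n^2/(2\varepsilon)$ numbers per round. The required dimension is independent of the model size, but no fixed dimension guarantees exact agreement.

### Limitations

The lower bounds concern an open set of initializations and do not estimate the chance of jamming from a random one. They use more classes than dimensions, unlike the MNIST experiment of Tan et al. We do not treat stochastic gradients, unsquared distances, or servers that fix or train the prototypes. Assumption 2 can fail if prototypes are taken directly after a nonlinearity.

## Conclusion

For rigid-motion-invariant clients and the squared distance, the stationarity guarantee of FedProto can be supplemented by an alignment guarantee. At consistent stable states, the worst relative misalignment is exactly $n/(2d)$, and shared inputs and encoder architectures do not improve it. Determining the exact constant with polynomially many classes remains open.

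## Appendix: Alignment Analysis for FedProto

### Additional Notation

Put $r=n-1$. Matrix norms are Frobenius norms, except for the nuclear norm $\|\cdot\|_*$. Write $\operatorname{sym}B=(B+B^\top)/2$, and let $\operatorname{avg}$ denote a uniform average.

**Designs.** A *design* consists of inputs $\mu_j\in\mathbb R^d$ and label sets $A$ with $2\le|A|\le n$ and positive rational weights $w_A$. Its energy and spread are
$$\mathcal E(c)=\sum_Aw_Ah_A(c),\qquad h_A(c)=\min_{g\in SE(d)}\sum_{j\in A}\|g\mu_j-c_j\|^2,\qquad \mathcal V=\sum_Aw_A\sum_{j\in A}\|\mu_j-\bar\mu_A\|^2,$$
where $\bar\mu_A$ is the mean input in $A$. Since $|A|\le d$, the minimum ranges over all congruent copies of the inputs in $A$.

For a pair, $h_{\{j,k\}}=\frac12(\|c_j-c_k\|-\|\mu_j-\mu_k\|)^2$. The pair is *unstressed* if the two lengths are equal and positive. Its value and gradient then vanish. Its second-order term in a direction $\delta$ is $\frac12\langle v,\delta_j-\delta_k\rangle^2$, where $v$ is the unit vector along $c_j-c_k$.

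A critical point $\xi$ of $\mathcal E$ is *nondegenerate* if $\mathcal E$ is $C^2$ near $\xi$ and the Hessian is positive semidefinite, with kernel exactly the infinitesimal rigid motions $\delta_j=\Omega\xi_j+t$, where $\Omega$ is skew. We use the following standard fact (Asimow and Roth 1979).

**(Rig)** If points $p_k$ affinely span $\mathbb R^d$ and $\langle p_k-p_l,\delta_k-\delta_l\rangle=0$ for all $k,l$, then $\delta$ is an infinitesimal rigid motion.

**Scaffolds.** Let $z_1,\dots,z_n\in\mathbb R^r$ be a centered regular simplex with edge length $\sqrt2$. Then $\sum_kz_kz_k^\top=I$ and $\|z_k\|^2=r/n$.

A *scaffold* has a finite set $\mathcal X$ of sites, positions $p(x)\in\mathbb R^d$, and a family $\mathcal S$ of cells. A cell $\sigma=(x_1,\dots,x_n)$ satisfies $p(x_k)=t_\sigma+U_\sigma z_k$, where $U_\sigma\in\mathbb R^{d\times r}$ has orthonormal columns. Every site lies in the same number of cells. Define
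$$B_x=\operatorname*{avg}_{\sigma\ni x}\tfrac12\big(U_\sigma U_\sigma^\top+u_{\sigma,x}u_{\sigma,x}^\top\big),\qquad u_{\sigma,x_k}=U_\sigma z_k/\|z_k\| .$$

**The design of a scaffold.** Fix $n<M\le d+1$ and a rational $\rho\in(0,1)$, and put $s=\rho/(1-\rho)$. Let $y_1,\dots,y_M\in\mathbb R^d$ be a centered regular simplex with edge length $\sqrt2$. The classes are the pairs $(x,a)\in\mathcal X\times[M]$, with inputs $\mu_{(x,a)}=y_a$. Each cell contributes two kinds of label sets.

- The coarse sets are $\{(x_k,a_k)\}_{k\le n}$, for all tuples of distinct $a_k$. They share a total weight $1/|\mathcal S|$ equally.
- The fine pairs are $\{(x_k,a),(x_l,a)\}$, for $k<l$ and $a\in[M]$. Each has weight $2s/(nM|\mathcal S|)$.

The jammed configuration is $\xi_{(x,a)}=(1-\rho)p(x)$. Coincident inputs will be separated by a perturbation.

### Key Lemmas

**Lemma 1** (Dynamics). *(i) Under Assumption 1, every stable state has $\nabla^2\Psi\succeq0$. (ii) If the models are analytic, every local minimizer of $\Psi$ is Lyapunov stable for every $E$ and all small $\eta$, and nearby trajectories converge.*

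*Proof.* (i) Let $H$ be the Hessian of $\sum_i\mathcal L_i$ in $\omega$ at the stationary point, with $c$ fixed. The linearized local steps satisfy
$$\delta_{e+1}-\delta_0=(I-\eta H)(\delta_e-\delta_0)-\eta\nabla^2\Psi\,\delta_0 .$$
So a round has Jacobian $I-J\nabla^2\Psi$, where $J=\eta\sum_{e<E}(I-\eta H)^e\succ0$ for small $\eta$. The matrix $J\nabla^2\Psi$ is similar to $J^{1/2}\nabla^2\Psi J^{1/2}$. A negative eigenvalue of $\nabla^2\Psi$ therefore gives a Jacobian eigenvalue above one, which implies instability.

(ii) We follow Absil, Mahony, and Andrews (2005). Take a ball on which the local minimum value $\Psi^*$ is minimal and the Łojasiewicz inequality $\|\nabla\Psi\|\ge c_0(\Psi-\Psi^*)^\vartheta$ holds, with $c_0>0$ and $\vartheta\in(0,1)$.

Gradients are Lipschitz on the ball. For small $\eta E$, a round from the concentric half ball thus stays in the ball and gives $\omega^+=\omega-\eta E(\nabla\Psi+v)$, with $\|v\|\le\frac14\|\nabla\Psi\|$. Consequently
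$$\Psi(\omega)-\Psi(\omega^+)\ge\tfrac14\|\nabla\Psi(\omega)\|\,\|\omega^+-\omega\| .$$
By concavity, $(\Psi-\Psi^*)^{1-\vartheta}$ decreases by at least $\frac14c_0(1-\vartheta)\|\omega^+-\omega\|$. The path length from $\omega^0$ is therefore $O((\Psi(\omega^0)-\Psi^*)^{1-\vartheta})$. If $\omega^0$ is close enough to the minimizer, induction keeps the path in the half ball, and both claims follow. ∎

**Lemma 2** (Stability of a scaffold). *The configuration $\xi$ is critical, $\mathcal E(\xi)=\rho r$, and $\mathcal V=r$. Split a perturbation as $\delta(x,a)=\bar\delta(x)+\delta'(x,a)$, with $\sum_a\delta'(x,a)=0$. Put*
$$\bar D_\sigma=\sum_k\bar\delta(x_k)z_k^\top,\qquad N_\sigma(D)=\operatorname{sym}(U_\sigma^\top D).$$
*The second-order term $\mathcal Q$ of $\mathcal E$ at $\xi$ satisfies*
$$(1-\rho)\mathcal Q(\delta)\ \ge\ \operatorname*{avg}_\sigma\|N_\sigma(\bar D_\sigma)\|^2+\frac{rM}{M-1}\operatorname*{avg}_{x,a}\ \delta'(x,a)^\top(\gamma B_x-\rho I)\,\delta'(x,a)\tag{1}$$
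*with $\gamma=1-n/M$. If $\rho\ge1/M$, it also holds with $\gamma=1$.*

*Proof.* Each coarse set has spread $r$ and each fine pair has spread zero, so $\mathcal V=r$.

Fix a cell and omit its index. For points $c_1,\dots,c_n$, put $Y=\sum_kc_kz_k^\top$. The centered points are $Yz_k$, and $\|Y\|^2=\frac1n\sum_{k<l}\|c_k-c_l\|^2$. By the Procrustes formula, a coarse set has energy $\|Y\|^2-2\|Y\|_*+r$. Apart from the common factor $1/|\mathcal S|$, the fine pairs contribute the average of $s\|Y\|^2$ over the constant tuples $(a,\dots,a)$.

At $\xi+\delta$ we have $Y=(1-\rho)U+D$, where $D=\sum_k\delta(x_k,a_k)z_k^\top$. Expanding $\operatorname{tr}(Y^\top Y)^{1/2}$ gives
$$\|Y\|_*=r(1-\rho)+\langle U,D\rangle+\frac{\|D\|^2-\|N(D)\|^2}{2(1-\rho)}+O(\|D\|^3).$$
With $q(D)=\|N(D)\|^2-\rho\|D\|^2$, the two contributions are, to second order,
$$\text{coarse: }\ r\rho^2-2\rho\langle U,D\rangle+\frac{q(D)}{1-\rho},\qquad \text{fine: }\ r\rho(1-\rho)+2\rho\langle U,D\rangle+\frac{\rho\|D\|^2}{1-\rho}.$$
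The constants add to $\rho r$. Each $a_k$ is uniform in both averages. Hence the linear terms cancel, and the cross terms between $\bar\delta$ and $\delta'$ vanish. The contribution of $\bar\delta$ to $(1-\rho)\mathcal Q$ is $\|N(\bar D)\|^2$.

For $\delta'$, put $D_{k,a}=\delta'(x_k,a)z_k^\top$ and $D_a=\sum_kD_{k,a}$. Since $\sum_aD_{k,a}=0$, the bilinear form of $q$ satisfies
$$\operatorname*{avg}_{a\ne a'}q(D_{k,a},D_{l,a'})=-\frac1{M-1}\operatorname*{avg}_aq(D_{k,a},D_{l,a}).$$
The contribution of $\delta'$ to $(1-\rho)\mathcal Q$ is therefore
$$\frac M{M-1}\operatorname*{avg}_a\Big[\sum_kq(D_{k,a})-\frac1M\|N(D_a)\|^2+\rho\|D_a\|^2\Big].$$
If $\rho\ge1/M$, the last two terms have a nonnegative sum, because $\|N(D)\|\le\|D\|$. In general their sum is at least $-\frac nM\sum_k\|N(D_{k,a})\|^2$, by Cauchy–Schwarz. Finally,
$$\|vz_k^\top\|^2=\frac rn\|v\|^2,\qquad \|N(vz_k^\top)\|^2=\frac rn\,v^\top\frac{UU^\top+u_{\sigma,x_k}u_{\sigma,x_k}^\top}2\,v .$$
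Averaging over the cells gives (1). ∎

**Lemma 3** (Pinning). *Suppose that $\mathcal E$ is $C^2$ near a critical point $\xi$ with positive semidefinite Hessian. After translating $\xi$, one can add classes and pairs so that it extends to a nondegenerate critical point with the same energy. The increase in $\mathcal V$ can be made arbitrarily small.*

*Proof.* Translate $\xi$ so that $\xi_j\ne\mu_j$ for all $j$. For each $j$, choose $d$ affinely independent points on the hyperplane of points equidistant from $\xi_j$ and $\mu_j$. Let $\mathcal P$ be a finite, affinely spanning set containing all these points. Make each point of $\mathcal P$ a new class, whose input and position both equal that point.

Add all pairs within $\mathcal P$, and pair each $j$ with its $d$ points. All these pairs are unstressed, and their weights can be arbitrarily small.

Let $\delta$ be in the kernel of the new Hessian. Every added second-order term vanishes on $\delta$. By (Rig), after subtracting an infinitesimal rigid motion we have $\delta=0$ on $\mathcal P$. Since $\xi_j$ is off its hyperplane, the directions from $\xi_j$ to its $d$ points are linearly independent. Hence $\delta_j=0$. ∎

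The next lemma uses the optimality certificate for factorized models with weight decay, as in Zhu et al. (2021).

**Lemma 4** (Prescribing a shape). *Given $k$ affinely independent points in $\mathbb R^d$, with $2\le k\le d$, there are inputs for a linear encoder such that the prototypes at the minimizers of its loss are exactly the congruent copies of these points.*

*Proof.* Let the columns of $Z_0\in\mathbb R^{(k-1)\times k}$ be the centered points in orthonormal coordinates. Let $\ell(\Theta)$ be the mean cross-entropy of a $k\times k$ logit matrix $\Theta$. Choose $(W_0,\beta_0)$ to minimize $\ell(W_0Z_0+\beta_0\mathbf 1^\top)+\frac12\|W_0\|^2$. Let $\Theta_0$ be the resulting logits and $G=\nabla\ell(\Theta_0)$. Optimality gives $G\mathbf 1=0$ and $W_0=-GZ_0^\top$.

The softmax matrix $I+kG$ is positive and column-stochastic. So $\mathbf 1^\top G=0$, and $G$ has rank $k-1$ by Perron–Frobenius. Take a thin singular value decomposition $-G=O\Sigma P^\top$, and use the columns of $X=\Sigma^{-1}P^\top$ as inputs. With $\Phi_0=Z_0P\Sigma$, we have
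$$-GX^\top=O,\qquad Z_0=\Phi_0X,\qquad W_0=O\Phi_0^\top .$$
For arbitrary parameters the logits are $\Theta=W\Phi X+(Wb+\beta)\mathbf 1^\top$, so $\langle G,\Theta\rangle=-\langle W,O\Phi^\top\rangle$. The loss therefore equals
$$\big[\ell(\Theta)-\langle G,\Theta\rangle\big]+\tfrac12\|W-O\Phi^\top\|^2 .$$
The bracket is minimal exactly when $\Theta=\Theta_0+\mathbf 1v^\top$ for some $v$. If also $W=O\Phi^\top$, multiplying this equation by $O^\top$ on the left and $P$ on the right gives $\Phi^\top\Phi=\Phi_0^\top\Phi_0$.

Conversely, for every such $\Phi$ and every $b$, the choice $W=O\Phi^\top$, $\beta=\beta_0-Wb$ minimizes both terms. The corresponding prototypes $\Phi X+b\mathbf 1^\top$ are exactly the congruent copies of $Z_0$. ∎

**Lemma 5** (From designs to federations). *If a design has a nondegenerate critical point with $\mathcal E(\xi)>\alpha\mathcal V>0$, then the conclusions of Theorem 2 hold for $\alpha$.*

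*Proof.* **Persistence.** Consider the affine subspace through $\xi$ orthogonal to the infinitesimal rigid motions. Choose a small closed ball $\mathfrak B$ about $\xi$ in this subspace, with two properties:

- The restricted Hessian is positive definite on $\mathfrak B$.
- The map $(g,c)\mapsto gc$, with $c$ in the subspace, is a submersion at each point of $\{\mathrm{id}\}\times\mathfrak B$.

Any continuous, rigid-motion-invariant function that is uniformly close enough to $\mathcal E$ on $\mathfrak B$ attains its minimum over $\mathfrak B$ at a relative interior point. By the submersion property, that point is a local minimizer in the full space.

Perturb the inputs so that they are distinct, and affinely independent within each label set. For a small perturbation, the new energy $\mathcal E'$ is uniformly close to $\mathcal E$ on $\mathfrak B$, and $\min_{\mathfrak B}\mathcal E'>\alpha\mathcal V'$. Scale the weights to integers and create $w_A$ clients with label set $A$.

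**Passing to parameters.** Put
$$\hat h_i(c)=\inf_{\omega_i}\frac{\mathcal L_i(\omega_i;c)-\min S_i}{\lambda},\qquad\hat{\mathcal E}=\sum_i\hat h_i .$$
The function $\hat{\mathcal E}$ is rigid-motion invariant. It is also continuous, being a quadratic plus a finite concave function.

Suppose that $c^*$ is a local minimizer of $\hat{\mathcal E}$ and that the infima at $c^*$ are attained at $\omega^*$. The convex quadratic $c\mapsto\sum_i(\mathcal L_i(\omega_i^*;c)-\min S_i)/\lambda$ dominates $\hat{\mathcal E}$ and equals it at $c^*$. So $c^*$ minimizes this quadratic, which means $c^*=\bar C(\omega^*)$. For $\omega$ near $\omega^*$,
$$\Psi(\omega)-\sum_i\min S_i\ \ge\ \lambda\hat{\mathcal E}(\bar C(\omega))\ \ge\ \lambda\hat{\mathcal E}(c^*)=\Psi(\omega^*)-\sum_i\min S_i .$$
Thus $\omega^*$ is a local minimizer of $\Psi$.

**Orthogonal encoders.** The loss is coercive in $W$ and in $\beta$ modulo constants, because every local class has a sample. Its minimum over the head is therefore attained, and by invariance it does not depend on $(Q,b)$. The image of the Cayley transform is dense and has full measure in $SO(d)$. Hence $\hat{\mathcal E}=\mathcal E'$.

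Take the minimizer in $\mathfrak B$ and apply a generic common rotation, so that all the infima are attained. The resulting $\omega^*$ has $R=\min_{\mathfrak B}\mathcal E'$, $V=\mathcal V'$, and $R_\infty=0$.

**Linear encoders.** Choose the inputs by Lemma 4, with the perturbed $\mu_j$ as target shapes. Then $\hat h_i\le h_{A_i}$. Normalize each $\beta$ to have mean zero. By coercivity, the infima are attained in a fixed compact set for all $c\in\mathfrak B$ and $\lambda\le1$. These minimizers satisfy $S_i-\min S_i=O(\lambda)$.

By compactness and Lemma 4, their prototypes approach congruent copies of the targets as $\lambda\to0$, uniformly in $c$. So $\hat{\mathcal E}\to\mathcal E'$ uniformly on $\mathfrak B$. Persistence gives local minimizers with $R\ge\min_{\mathfrak B}\mathcal E'-o(1)$ and $V=\mathcal V'+o(1)$. Hence $R>\alpha V$ for small $\lambda$.

With either encoder, all clients can minimize their supervised losses while having $C_i^{(j)}=\mu_j$. This is a global minimizer with $R=0$. The claim about trajectories follows from Lemma 1(ii) and the continuity of $R$ and $V$. ∎

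### Completing the Proof of Theorem 1

*Proof.* Consider arrays of vectors indexed by the pairs $(i,j)$ with $j\in A_i$. Let $\Pi$ be the orthogonal projection onto the arrays of the form $(c_j-t_i)$. It acts on each coordinate separately. After optimal translations of the clients, an array $X$ has misalignment $\|X\|^2-\|\Pi X\|^2$.

Let $X$ be the array of centered local prototypes, so that $\|X\|^2=V$. Its blocks have rank at most $r$. Write $X_i=U_iZ_i$, where $U_i\in\mathbb R^{d\times r}$ has orthonormal columns. The misalignment is convex in the translations, so stationarity and Assumption 2 make the current translations optimal. Thus $R=V-F$, with $F=\|\Pi X\|^2$.

Rotate client $i$ by $e^{\tau\Omega_i}$, with $\Omega_i$ skew, and keep the translations optimal. They can be chosen as an affine function of the array, equal to the current ones at $\tau=0$. By Assumption 2 and second-order stationarity, $F'(0)=0$ and $F''(0)\le0$.

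Put $G=\Pi X$. The first condition says that each $G_iX_i^\top$ is symmetric. It therefore equals $U_i\Lambda_iU_i^\top$ for a symmetric $\Lambda_i$, and $\sum_i\operatorname{tr}\Lambda_i=F$. With $T_i=\Omega_iU_i$, the second condition reads
$$\|\Pi(T_iZ_i)_i\|^2\le\sum_i\operatorname{tr}(\Lambda_iT_i^\top T_i).\tag{2}$$
Every $T_i$ with $U_i^\top T_i$ skew arises from some $\Omega_i$.

Now take any centered congruent copies $X_i^*=O_iZ_i$ in $\mathbb R^D$, where $D\ge r$ and $O_i^\top O_i=I_r$. Put $F^*=\|\Pi X^*\|^2$. Let $\Gamma\in\mathbb R^{d\times D}$ have independent standard Gaussian entries, and set
$$T_i=\Gamma O_i-U_i\operatorname{sym}(U_i^\top\Gamma O_i),\qquad\theta=d-\frac n2 .$$
The part of $T_i$ orthogonal to $U_i$ contributes $(d-r)I$ to $\mathbb E[T_i^\top T_i]$, and the skew part contributes $\frac{r-1}2I$. So $\mathbb E[T_i^\top T_i]=\theta I$. Since $\mathbb E[\Gamma^\top A\Gamma^\top]=A^\top$ for $A\in\mathbb R^{d\times D}$, we also have
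$$\mathbb E[\Gamma^\top T_i]=\Big(d-\frac r2-\frac12\Big)O_i=\theta O_i .$$
Write $Y=\Pi(T_iZ_i)_i$. By (2) and these identities,
$$\mathbb E\|Y\|^2\le\theta F,\qquad\mathbb E\langle Y,\Gamma\Pi X^*\rangle=\theta F^*,\qquad\mathbb E\|\Gamma\Pi X^*\|^2=dF^* .$$
Cauchy–Schwarz gives $F\ge(\theta/d)F^*$. The supremum of $F^*$ is $V-R_\infty$, so
$$V-R\ge\Big(1-\frac n{2d}\Big)(V-R_\infty).$$
Stable states are covered by Lemma 1(i). ∎

### Completing the Proof of Theorem 2 and Corollary 1

*Proof.* Take $M=d+1$ and a rational $\rho$ with $\max\{\alpha,1/M\}<\rho<n/(2d)$. This is possible because $n/(2d)\ge1/d$. Then (1) holds with $\gamma=1$.

**The scaffold.** For $\nu=1,\dots,dL$, let $U_\nu$ have the standard basis vectors $e_\nu,\dots,e_{\nu+r-1}$ as columns, with indices modulo $d$. Set
$$\mathcal X=[n]^{dL},\qquad p(x)=\sum_\nu U_\nu z_{x_\nu}.$$
A cell consists of the $n$ sites that agree outside one coordinate.

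For a uniformly random site $x$, the matrix $B_x$ is an average of $dL$ independent bounded matrices. The $\nu$-th has mean $\frac12(1+\frac1r)U_\nu U_\nu^\top$. Since $\operatorname{avg}_\nu U_\nu U_\nu^\top=\frac rdI$,
$$\mathbb E B_x=\frac n{2d}I .$$
Call $x$ *bad* if $B_x\succeq\rho I$ fails. By the law of large numbers, the fraction $\pi_L$ of bad sites tends to zero as $L\to\infty$.

**Repairing bad sites.** In (1), only bad sites can make a negative contribution. Since $B_x\succeq0$, a bad site contributes at least
$$-\frac{2rs}{|\mathcal X|}\operatorname*{avg}_a\|\delta'(x,a)\|^2$$
to the lower bound on $\mathcal Q$.

For each bad $x$ and each $t\in[d]$, add a class $o(x,t)$ with input $0$ and position $(1-\rho)p(x)+\|y_1\|e_t$. Pair it with every $(x,a)$, with weight $4rs/(M|\mathcal X|)$. These pairs are unstressed, because all $y_a$ have the same norm. Their second-order terms add up to
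$$\frac{2rs}{|\mathcal X|}\sum_t\operatorname*{avg}_a\langle e_t,\delta(x,a)-\delta_{o(x,t)}\rangle^2\ \ge\ \frac{2rs}{|\mathcal X|}\operatorname*{avg}_a\|\delta'(x,a)\|^2 .$$
The enlarged design therefore has a critical point with positive semidefinite Hessian and energy $\rho r$. Since $\|y_1\|\le1$, its spread is at most $r+2drs\,\pi_L$.

For large $L$, the energy exceeds $\alpha$ times the spread. Lemma 3 makes the critical point nondegenerate while preserving this inequality, and Lemma 5 proves Theorem 2.

Corollary 1 follows from Theorem 1, Theorem 2(a), and Lemma 1(ii). ∎

### Completing the Proof of Theorem 3

*Proof.* Let $\mathcal X=[d+1]$, and let $p$ be a centered regular simplex in $\mathbb R^d$ with edge length $\sqrt2$. Take all $n$-element subsets as cells.

The permutations fixing $x$ act irreducibly and nontrivially on $p(x)^\perp$, and they commute with $B_x$. So $p(x)$ is an eigenvector of $B_x$, and $B_x$ is scalar on $p(x)^\perp$. The centroid of a cell is orthogonal to its edges, which gives $U_\sigma U_\sigma^\top p(x_k)=U_\sigma z_k$. The eigenvalue along $p(x)$ is therefore
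$$\kappa=\frac{\|z_k\|^2}{\|p(x)\|^2}=\frac{(n-1)(d+1)}{nd}\ge\frac12 .$$
Since $\operatorname{tr}B_x=n/2$, the other eigenvalue is
$$\frac{n/2-\kappa}{d-1}=\frac n{4d}+\frac{(n-2)^2(d+1)}{4nd(d-1)} .$$
Thus $B_x\succeq\frac n{4d}I$.

Choose a rational $\rho$ with $\alpha<\rho<(1-\frac nM)\frac n{4d}$. By (1), $\mathcal Q\ge0$. Equality forces $\delta'=0$ and $N_\sigma(\bar D_\sigma)=0$ for every cell. Evaluating this last quadratic form on $z_k-z_l$ gives
$$\langle p(x_k)-p(x_l),\bar\delta(x_k)-\bar\delta(x_l)\rangle=0 .$$
Every pair of sites shares a cell, so (Rig) shows that $\xi$ is nondegenerate. No extra classes are needed.

Apply the proof of Lemma 5 with the perturbed inputs $\mu_{(x,a)}=(1+\varepsilon x)y_a$, for small $\varepsilon>0$. They are distinct and span a subspace of dimension $M-1$.

It remains to prove the ties. A perturbed coarse energy has the form $\|Y\|^2-2\|YT\|_*+\|T\|^2$, where $T\to I_r$ as $\varepsilon\to0$. On a small ball $\mathfrak B$, each $Y$ has full column rank and each fine pair has nonzero length. Hence $\mathcal E'\to\mathcal E$ in $C^2(\mathfrak B)$. For small $\varepsilon$, the function $\mathcal E'$ is therefore strictly convex on $\mathfrak B$ and has a unique minimizer there.

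Both $\mathcal E'$ and $\mathfrak B$ are invariant under permutations of the attribute $a$, so this minimizer does not depend on $a$. It is close to $\xi$, so it takes exactly $d+1$ values. The common rotation in Lemma 5 preserves these ties. ∎
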